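\documentclass[11pt, leqno]{article}
\usepackage{latexsym,amsmath,amssymb}

\title{Matrix-vector complexity of recognizing diagonally dominant H-matrices at bounded precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{df}{Definition}
\newtheorem{theor}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}
\maketitle

\begin{abstract}
Mora\v{c}a's characterization decides whether a diagonally dominant matrix of order $n$ is an H-matrix from at most $n$ products of its comparison matrix with $0/1$ vectors. We determine how much randomization can save. Allow error probability $1/3$ and products of the comparison matrix or its transpose with integer vectors whose entries obey any prescribed bound $K\geq n$. Then the optimal number of products is $(1/2+o(1))n$. For polynomial $K$, a linear lower bound holds even when the nonzero entries of the matrix are within a polynomial factor of each other. Deterministic algorithms need exactly $n$ products, even with arbitrary real vectors. If the zero pattern is symmetric, or the columns are also dominant, then $O(\log^4 n)$ products with $0/1$ vectors suffice deterministically.
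\end{abstract}

\section{Introduction and notation}

For a matrix $A=[a_{ij}]$ of order $n\geq 2$, we write
$$N:=\{1,\ldots,n\},\qquad r_i(A):=\sum_{j\neq i}|a_{ij}|,\qquad T(A):=\{i\in N: |a_{ii}|\leq r_i(A)\}.$$
The principal submatrix on $S\subseteq N$ is $A|_{S^2}$, and the indicator vector of $S$ is $\one_S$. The all-ones vector is $\one$, and the $m$th unit vector is $e_m$.

The matrix $A$ is DD (diagonally dominant) if $|a_{ii}|\geq r_i(A)$ for every $i$. It is an H-matrix if some positive scaling of its columns makes all these inequalities strict. Both properties depend only on the moduli of the entries, so we work with the comparison matrices of DD matrices:
$$\Z_n:=\{A\in\mathbb{R}^{n\times n}: a_{ij}\leq 0\mbox{ for } i\neq j,\ A\one\geq 0\}.$$
The subclass $\Z_n(W)$ consists of the matrices whose nonzero off-diagonal entries and nonzero row sums all have moduli in $[1,W]$.

A nonempty set $M\subseteq N$ is {\em closed} for $A\in\Z_n$ if $(A\one_M)_i=0$ for all $i\in M$. Equivalently, the rows in $M$ have sum zero and vanish outside the columns in $M$.

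The next theorem collects Theorems 7 and 8 and Corollary 1 of Mora\v{c}a's paper from 2015 (\cite{mor}, arXiv numbering). The sufficiency of its last condition goes back to Shivakumar and Chew in 1974 (\cite{shiv}).

\begin{theor}\label{known}
For $A\in\Z_n$, the following are equivalent:
\begin{enumerate}
\item $A$ is an H-matrix,
\item $T(A)$ is empty or $A|_{T(A)^2}$ is an H-matrix,
\item no set is closed for $A$,
\item in the directed graph of $A$, every index has a path to $N\setminus T(A)$.
\end{enumerate}
\end{theor}

The rows in a closed set are linearly dependent, so in $\Z_n$ the H-matrices are exactly the nonsingular matrices.

The second condition gives Mora\v{c}a's algorithm, which we call {\em peeling}:
$$T_0:=N,\qquad T_{t+1}:=\{i\in T_t:(A\one_{T_t})_i=0\}.$$
It accepts when $T_{t+1}$ is empty, and it rejects when $T_{t+1}=T_t$, in which case $T_t$ is closed. It uses at most $n$ matrix-vector products. A closed set $M$ is contained in every $T_t$, so it causes rejection within $n-|M|+1$ products.

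When the entries are stored explicitly, Azimzadeh's test from 2019 (\cite{azi}) already runs in time linear in the size of the input. We ask whether the number of products can be reduced.

\begin{df}
An algorithm chooses vectors $x$ adaptively and receives, for each of them, its choice of $Ax$ or $A^Tx$. It then accepts or rejects, and it should accept exactly the H-matrices. Its cost is the largest number of products it uses; all other computation is free. It is $K$-bounded if all its vectors have integer entries of modulus at most $K$.

A randomized algorithm is a probability distribution on deterministic ones. It has error $\delta$ on a class if it is wrong with probability at most $\delta$ on each member. The least cost of a $K$-bounded algorithm with error $\delta$ on $\Z_n$ is denoted by $Q_K(n,\delta)$.
\end{df}

Peeling is $1$-bounded. After scaling, the vectors of any fixed floating-point format are covered by a suitable $K$.

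Sun, Woodruff, Yang and Zhang showed in 2019 (\cite{sun}) that testing a general matrix for singularity takes $n$ products. Their hard matrices are not DD. They also proved an $\Omega(n/\log n)$ bound for connectivity from one-sided products with a bipartite adjacency matrix, but a single product from the other side solves those instances (\cite{auza}). The two-sided bounds of Derezi\'nski, Epperly and Meyer from 2026 (\cite{dem}) concern the solution of general linear systems. For undirected graphs, Auza and Lee obtained the following in 2021 (\cite{auza}).

\begin{theor}\label{al}
A randomized algorithm finds a spanning forest of a weighted undirected graph on $n$ vertices, with probability at least $4/5$, from $O(\log^4n)$ products of the adjacency matrix with $0/1$ vectors.
\end{theor}

Since Theorem \ref{known} reduces our problem to one about paths, a similar bound might be expected here. The best published two-sided lower bound that we know for directed reachability is $\Omega(\log n/\log\log n)$, for polynomial $K$. It follows from the streaming bound of Guruswami and Onak (\cite{go}), because one pass over the edges computes a product.

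Our main result is a linear lower bound for randomized $K$-bounded algorithms, with the sharp constant. Theorems \ref{lower} and \ref{sharp} give, for every $K\geq n\geq4$,
$$\frac{n-5}{2}\leq Q_K(n,1/3)\leq\frac n2+O\Big(\frac{n}{\log n}\Big).$$
Corollary \ref{cor} gives a linear bound for arbitrary real vectors when the products have inverse-polynomial normwise accuracy. Theorem \ref{det} treats deterministic algorithms, and Theorem \ref{sym} gives two classes on which peeling can be improved exponentially. The lower bounds assume no promise on the condition number. We do not settle the case of randomized algorithms that have both unrestricted real vectors and exact products.

\section{Matrix-vector complexity of recognizing diagonally dominant H-matrices}

The lower bounds use one family of Hessenberg matrices. Given a real array $w=(w_{ij})_{1\leq j<i\leq n}$ and $\xi\in\mathbb{R}^n$, define the $n\times(n+1)$ matrix
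$$\widetilde A(w,\xi):=\left[\begin{array}{cccccc}
d_1&-\xi_1&0&\cdots&0&0\\
-w_{21}&d_2&-\xi_2&\cdots&0&0\\
\vdots&\vdots&&\ddots&&\vdots\\
-w_{n1}&-w_{n2}&-w_{n3}&\cdots&d_n&-\xi_n
\end{array}\right],$$
where the diagonal entries $d_i$ make every row sum zero. Let $A(w,\xi)$ consist of its first $n$ columns.

If $w\geq0$ and $\xi\geq0$, then $A(w,\xi)\in\Z_n$, and
\begin{equation}\label{crit}
A(w,\xi)\mbox{ is an H-matrix}\iff \xi_m>0\mbox{ for all }m\in N.
\end{equation}
Indeed, if $\xi_m=0$, then $\{1,\ldots,m\}$ is closed. If all $\xi_m$ are positive, then $1\to2\to\cdots\to n$ is a path and $n\notin T(A)$.

We shall change a single $\xi_m$ and conceal the change in $w$.

\begin{df}
Consider a list of queries, with vectors $x$ applied to $A$ and vectors $y$ applied to $A^T$. A masking pair at $m\in N$ is a pair $u\in\mathbb{R}^n$, $v\in\mathbb{R}^{n+1}$ such that
\begin{enumerate}
\item $u_m>0$, $u_i=0$ for $i<m$, and $u$ is orthogonal to every $y$,
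\item $v_{m+1}>0$, $v_j=0$ for $j>m+1$, and $v$ is orthogonal to $\one$ and to every $(x,0)$.
\end{enumerate}
\end{df}

\begin{lm}\label{mask}
Let $(u,v)$ be a masking pair at $m$, let $E:=uv^T/(u_mv_{m+1})$, and let $t\in\mathbb{R}$. Put $w'_{ij}:=w_{ij}-tE_{ij}$ for $j<i$. Then $A(w,\xi)$ and $A(w',\xi-te_m)$ give the same answers to all queries in the list.
\end{lm}
{\em Proof.} If $E_{ij}\neq0$, then $j\leq m+1\leq i+1$. Hence the only nonzero entry of $E$ with $j>i$ is $E_{m,m+1}=1$. Since also $E\one=0$,
$$\widetilde A(w,\xi)+tE=\widetilde A(w',\xi-te_m).$$
Now $Ax$ is the product of $\widetilde A$ with the vector $(x,0)$, and $A^Ty$ consists of the first $n$ entries of $\widetilde A^Ty$. The matrix $E$ annihilates every $(x,0)$, and $E^T$ annihilates every $y$. $\Box$

\vspace{0.3cm}

For bounded queries, most indices have a masking pair with small integer entries. The proof adapts the pigeonhole argument of Siegel's lemma. Short integer vectors in the kernel of a sketch are also used in \cite{lnw,glwyz}. Here we need one whose last nonzero entry is in a prescribed position, for most positions.

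\begin{lm}\label{count}
Let $h,K\geq1$ be integers, and put
\begin{equation}\label{lambda}
\lambda:=\frac{\log((n+1)hK+1)}{\log(h+1)}.
\end{equation}
For any list of at most $k$ queries with integer entries of modulus at most $K$, all but at most $(k+1)\lambda$ indices $m\in N$ have a masking pair with integer entries of modulus at most $h$.
\end{lm}
{\em Proof.} Let $z_1,\ldots,z_\ell\in\mathbb{Z}^d$, with $\ell\leq n+1$, have entries of modulus at most $K$. Call $j$ {\em bad} if there is no integer relation
$$c_1z_1+\cdots+c_jz_j=0,\qquad c_j\geq1,\quad |c_i|\leq h\mbox{ for all }i.$$
Let $\Sigma_j$ be the set of sums $\sum_{i\leq j}c_iz_i$ with all $c_i\in\{0,\ldots,h\}$, and let $\Sigma_0=\{0\}$. These sets increase with $j$. If $j$ is bad, the translates $\Sigma_{j-1}+cz_j$, $0\leq c\leq h$, are pairwise disjoint, so $|\Sigma_j|=(h+1)|\Sigma_{j-1}|$.

On $\Sigma_\ell$, each coordinate takes integer values in an interval of length at most $\ell hK$. Thus $|\Sigma_\ell|\leq(\ell hK+1)^d$, and at most $d\lambda$ indices are bad.

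Suppose that $p$ queries are applied to $A$ and $q$ to $A^T$. First take $z_1,\ldots,z_{n+1}$ to be the rows of the matrix whose columns are $\one$ and the vectors $(x,0)$. A relation ending at $j=m+1$ supplies $v$, so at most $(p+1)\lambda$ indices $m$ lack a suitable $v$. Next take the rows of the matrix with columns $y$, in the order $n,n-1,\ldots,1$. A relation ending at row $m$ supplies $u$, so at most $q\lambda$ indices lack a suitable $u$. If $q=0$, we take $u=e_m$. $\Box$

\vspace{0.3cm}

The two lemmas produce a singular matrix on which a given run fails. For a randomized algorithm this is not enough, since that matrix depends on the random choices. We therefore draw $w$ from a large grid and show that the passage to the singular matrix is injective, even though the queries are adaptive.

\begin{theor}\label{lower}
Let $h,K\geq1$ be integers, let $0\leq\delta<1/2$, and put $W:=n^3h^2$. Suppose that a $K$-bounded randomized algorithm of cost $k$ has error $\delta$ on those matrices in $\Z_n(W)$ whose entries are integer multiples of $1/(h!)^2$. Then
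$$k+1\geq\frac{(1-2\delta)n-1}{1-\delta}\cdot\frac{\log(h+1)}{\log((n+1)hK+1)}.$$
\end{theor}
{\em Proof.} Put $L:=(k+1)\lambda$, with $\lambda$ as in (\ref{lambda}). We must show that $(1-\delta)L\geq(1-2\delta)n-1$, so we may assume $L<n$.

Let $\Lambda:=(h!)^2$, and let $\Omega$ be the finite set of arrays $w$ whose entries are multiples of $1/\Lambda$ in $[1,W]$. Call $w$ {\em inner} if all its entries lie in $[1+h^2,W-h^2]$. Of the $(W-1)\Lambda+1$ possible values of an entry, at most $2h^2\Lambda$ lie outside this interval. The proportion of arrays that are not inner is therefore at most
\begin{equation}\label{inner}
\binom n2\frac{2h^2}{W-1}=\frac{n(n-1)h^2}{n^3h^2-1}\leq\frac1n.
\end{equation}
For $w\in\Omega$, the matrices $A(w,\one)$ and $A(w,\one-e_m)$ belong to the class in the theorem. By (\ref{crit}), the first is an H-matrix and the second is not.

For each list of queries and each $m$, fix in advance one masking pair with integer entries of modulus at most $h$, if there is one. Now fix the random choices of the algorithm, and define:
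\begin{itemize}
\item $Y$, the set of inner $w\in\Omega$ for which $A(w,\one)$ is accepted,
\item $Y_m$, the set of $w\in Y$ for which the queries made on $A(w,\one)$ have such a masking pair at $m$,
\item $F_m$, the set of $w\in\Omega$ for which $A(w,\one-e_m)$ is accepted.
\end{itemize}
Lemma \ref{count} gives $\sum_m|Y_m|\geq(n-L)|Y|$. We claim that $|F_m|\geq|Y_m|$.

For $w\in Y_m$, let $w'$ be given by Lemma \ref{mask}, with $t=1$ and the pair fixed in advance. The entries of $E$ have modulus at most $h^2$. They are multiples of $1/\Lambda$, because $u_m$ and $v_{m+1}$ both divide $h!$. As $w$ is inner, $w'\in\Omega$.

By Lemma \ref{mask} and induction on the number of queries, the run on $A(w',\one-e_m)$ makes the same queries and receives the same answers as the run on $A(w,\one)$. It therefore accepts, and $w'\in F_m$.

Moreover, $w'$ determines $w$. Running the algorithm on $A(w',\one-e_m)$ recovers the list of queries. This list and $m$ determine $E$, and then $w_{ij}=w'_{ij}+E_{ij}$. The claim follows, and so
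$$\sum_{m=1}^n|F_m|\geq(n-L)|Y|.$$

Take expectations over the random choices. The error assumption gives $\mathbb{E}|F_m|\leq\delta|\Omega|$. Together with (\ref{inner}), it also gives $\mathbb{E}|Y|\geq(1-\delta-1/n)|\Omega|$. Hence
$$n\delta\geq(n-L)\Big(1-\delta-\frac1n\Big)\geq(n-L)(1-\delta)-1,$$
which is the required inequality. $\Box$

\begin{cor}\label{cor}
Let $c\geq0$, and consider a randomized algorithm of cost $k$.
\begin{enumerate}
\item If it is $K$-bounded with $1\leq K\leq n^c$ and has error $1/3$ on $\Z_n(n^5)$, then
$$k+1\geq\frac{n-3}{2c+4}.$$
\item The same bound holds for an algorithm with arbitrary real vectors, if it has error $1/3$ on $\Z_n(n^5)$ whenever each product $Bx$, $B\in\{A,A^T\}$, is returned with an error of at most $n^{-c}\|B\|_\infty\|x\|_\infty$ in the maximum norm.
\item If it is $K$-bounded and has error $1/3$ on the integer matrices in $\Z_n(n^3)$, then
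$$k+1\geq\frac{n-3}{2\log_2((n+1)K+1)}.$$
\end{enumerate}
\end{cor}
{\em Proof.} For the first part, take $h=n$ in Theorem \ref{lower} and use $(n+1)n^{c+1}+1\leq(n+1)^{c+2}$. For the third part, take $h=1$.

For the second part, put $K:=\lfloor n^c\rfloor\geq n^c/2$. Given $x\neq0$, round $Kx/\|x\|_\infty$ to a nearest integer vector $x'$, and answer with $(\|x\|_\infty/K)Bx'$. The error is at most $\|B\|_\infty\|x\|_\infty/(2K)$, which is permitted. This turns the algorithm into a $K$-bounded one with exact products, and the first part applies. $\Box$

\vspace{0.3cm}

For $c\geq7$ and $n\geq5$, peeling still works under the errors in the second part. The numbers it tests are either $0$ or at least $1$, and the errors are at most $2/n$. So the complexity in that model is $\Theta(n)$ for each fixed $c\geq7$.

The dependence on $K$ in the third part cannot be removed. The entries there have modulus at most $n^4$, so a vector containing $t$ consecutive powers of $2n^4+1$ reads $t$ columns at once. Thus $O(1+n\log n/\log(nK))$ products reveal the whole matrix.

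The bounds also transfer to two related problems of order $2n$. Let $A$ be one of the matrices in the proof of Theorem \ref{lower}, put $\gamma:=nW+1$, and consider
$$C_1:=\left[\begin{array}{cc}I&A/\gamma-I\\-I&I\end{array}\right],\qquad
C_2:=\left[\begin{array}{cc}0&\gamma I-A\\I&0\end{array}\right].$$
A product with either matrix, or with its transpose, costs one product with $A$ or $A^T$, with the same $K$. The matrix $C_1\in\Z_{2n}$ has unit diagonal and determinant $\det(A/\gamma)$. Hence the bounds keep their order of magnitude when the diagonal is known in advance.

The matrix $C_2$ is nonnegative with zero diagonal. Its graph has a path from $1$ to $n$ exactly when $\xi_1,\ldots,\xi_{n-1}$ are positive, and this is also the condition for $C_2$ to be irreducible. One further product, $A\one$, reveals $\xi_n$. Thus, for polynomial $K$, randomized $K$-bounded algorithms with error $1/3$ need $\Omega(n)$ two-sided products for irreducibility of nonnegative matrices and for reachability in weighted directed graphs.

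\vspace{0.3cm}

We next show that the constant in Theorem \ref{lower} is attained. Peeling detects large closed sets quickly, and random vectors detect small ones.

\begin{theor}\label{sharp}
Let $K\geq n\geq4$ and $2\leq r\leq n$ be integers, and put $g:=\lceil 3n/\log_2(n/2)\rceil$. Then
$$\Big(1-\frac1r\Big)n-\frac52\;\leq\; Q_K\Big(n,\frac1{r+1}\Big)\;\leq\;\Big(1-\frac1r\Big)n+g+2.$$
The upper bound needs no products with $A^T$.
\end{theor}
{\em Proof.} An algorithm for all of $\Z_n$ satisfies the hypothesis of Theorem \ref{lower} for every $h$. Letting $h\to\infty$ with $\delta=1/(r+1)$ gives $k+1\geq(1-1/r)n-(r+1)/r$. This implies the lower bound.

For the upper bound, choose $j\in\{0,\ldots,r-1\}$ uniformly, and put $s:=\lfloor jn/r\rfloor$ and $s':=\lfloor(j+1)n/r\rfloor$. Perform three tests, with independent random choices.
\begin{enumerate}
\item[(a)] Compute $AX$, where $X$ is an $n\times(s+g)$ matrix with independent entries uniform in $N$. Reject if some nonempty set of at most $s$ rows of $AX$ is linearly dependent.
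\item[(b)] Run at most $n-s'$ steps of peeling. Reject if a closed set is found.
\item[(c)] Choose $S\subseteq N$ uniformly and compute $A\one_S$. Reject if $S$ is closed.
\end{enumerate}
If no test rejects, reject with probability $1/(r+1)-\varphi$, where $\varphi:=2^{-n-1}$, and otherwise accept. The cost is at most $s+g+n-s'+1\leq(1-1/r)n+g+2$.

Suppose first that $A$ is an H-matrix. Among the tests, only (a) can reject. Let $B$ consist of $\mu$ rows of $A$, with $1\leq\mu\leq s$. Then $B$ has rank $\mu$. Reveal the columns of $X$ one at a time. While the revealed columns of $BX$ span a proper subspace of $\mathbb{R}^\mu$, choose $f\neq0$ orthogonal to them. Since $f^TB\neq0$, the next column $x$ satisfies $f^TBx=0$ with conditional probability at most $1/n$.

If $BX$ has rank less than $\mu$, then at least $g+1$ columns fail to enlarge such a proper subspace. A union bound over the sets of rows and of columns shows that (a) rejects with probability at most
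$$2^n\,2^{s+g}\,n^{-g-1}\leq\frac{4^n}{n}\Big(\frac2n\Big)^g\leq\frac{2^{-n}}{n}\leq\varphi.$$
The total probability of rejection is therefore at most $1/(r+1)$.

Suppose now that $M$ is closed for $A$. If $|M|\leq s$, then (a) rejects, because the rows of $A$ in $M$ are dependent. If $|M|>s'$, then (b) rejects, because $n-|M|+1\leq n-s'$. Exactly one value of $j$ satisfies $s<|M|\leq s'$. Independently, (c) rejects with probability at least $2^{-n}=2\varphi$. The probability of acceptance is therefore at most
$$\frac1r(1-2\varphi)\Big(\frac r{r+1}+\varphi\Big)\leq\frac{(1-2\varphi)(1+2\varphi)}{r+1}\leq\frac1{r+1}.\quad\Box$$

Taking $r=2$ gives the estimate in the introduction. Test (a) searches over subsets, so the upper bound concerns the number of products and not the running time.

\vspace{0.3cm}

Without randomization, not even one product can be saved, whatever the precision.

\begin{theor}\label{det}
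Every deterministic algorithm that is correct on $\Z_n$ has cost at least $n$, even if it uses arbitrary real vectors.
\end{theor}
{\em Proof.} Let $\mathcal X\subseteq\mathbb{R}^{n+1}$ be spanned by $\one$ and the vectors $(x,0)$ queried so far. Let $\mathcal Y\subseteq\mathbb{R}^n$ be spanned by the vectors $y$. Call $m\in N$ {\em exposed} if a vector of $\mathcal X$ has its first nonzero entry in position $m+1$, or a vector of $\mathcal Y$ has its last nonzero entry in position $m$.

A subspace of dimension $d$ has exactly $d$ positions of first nonzero entries, and exactly $d$ positions of last nonzero entries. Thus no index is exposed initially, exposed indices stay exposed, and each query exposes at most one new index.

If $m$ is not exposed, then on $\mathcal X$ coordinate $m+1$ is a linear combination of the earlier coordinates. Likewise, on $\mathcal Y$ coordinate $m$ is a linear combination of the later ones. These two relations form a masking pair at $m$.

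We answer the queries while maintaining a matrix $A(w,\xi)$ consistent with all previous answers. We keep every $w_{ij}$ positive, $\xi_m>0$ for exposed $m$, and $\xi_m=0$ for the other $m$. Initially all $w_{ij}=1$ and $\xi=0$. When a new query exposes $m$, we first apply Lemma \ref{mask} to the list of earlier queries, with $t<0$ so close to zero that $w$ stays positive. We then answer from the current matrix.

After fewer than $n$ queries some index is not exposed, so the current matrix is not an H-matrix. Applying Lemma \ref{mask} with a small $t<0$ at every such index gives an H-matrix with the same answers. The algorithm is wrong on one of the two. $\Box$

\vspace{0.3cm}

Our hard matrices have a nonsymmetric zero pattern. To show that this is necessary, we prove a deterministic counterpart of Theorem \ref{al}, which finds the components but not a forest. It combines Bor\r{u}vka-style contraction, the ruling sets of Awerbuch, Goldberg, Luby and Plotkin (\cite{aglp}), and the bit-by-bit separation of terminals from distributed clustering (\cite{rg,ehrg,rhg}). The point to check is that these methods can run without ever identifying an edge.

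\begin{lm}\label{comp}
Let $G$ be an undirected graph on $n$ vertices. Suppose that a query $S$ returns the vertices outside $S$ that have a neighbor in $S$. Then the components of $G$ can be found deterministically with $O(\log^4n)$ queries.
\end{lm}
{\em Proof.} We maintain a partition into connected sets, starting with singletons, and contract each set to a vertex. A query in the contracted graph, or in a known induced subgraph of it, costs one query in $G$.

Give the current vertices distinct labels of $\ell:=\lceil\log_2n\rceil$ bits. Querying the $2\ell$ sets on which a given bit has a given value identifies the isolated vertices. These are finished components, and we set them aside. Let $V_0$ be the set of the $m$ remaining vertices. It suffices to partition $V_0$ into at most $3m/4$ connected sets with $O(\ell^3)$ queries, since $O(\log n)$ such rounds finish all components.

Start with $I=V_0$. For $t=1,\ldots,\ell$, use one query to delete from $I$ the vertices with $t$th bit $1$ that have a neighbor in $I$ with $t$th bit $0$. The final $I$ is independent. Every vertex is within distance $\ell$ of it, since each step increases that distance by at most one. As there are no isolated vertices, every vertex is also within distance $1$ of $V_0\setminus I$. Let $P_0$ be the smaller of $I$ and $V_0\setminus I$, so that $|P_0|\leq m/2$.

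Put $R_t:=\ell+8\ell t$. For $t=1,\ldots,\ell$, we construct $V_t\subseteq V_{t-1}$ and $P_t\subseteq P_{t-1}\cap V_t$ so that, in the graph induced on $V_t$, every vertex is within distance $R_t$ of $P_t$.

For $a\in\{0,1\}$, let $D_a(v)$ be the distance within $V_{t-1}$ from $v$ to the members of $P_{t-1}$ whose $t$th bit is $a$. At least one of the two distances is at most $R_{t-1}$, so $f:=D_0-D_1$ is well defined, with values in $\mathbb{Z}\cup\{\pm\infty\}$. Two breadth-first searches to depth $R_t$ take at most $2R_t$ queries. For each $v$, they either determine $f(v)$, or show that $|f(v)|>8\ell$ and determine its sign.

Choose $\tau\in\{0,2,\ldots,8\ell-2\}$ so that at most $m/(4\ell)$ vertices have $f\in\{\tau,\tau+1\}$, and delete them to obtain $V_t$. Give a remaining vertex color $0$ if $f<\tau$, and color $1$ if $f>\tau+1$. Let $P_t$ consist of the members of $P_{t-1}\cap V_t$ whose color equals their $t$th bit.

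Along an edge, $f$ changes by at most $2$ or has the same infinite value at both ends. Hence no edge joins different colors. If $v$ has color $0$, then $D_0(v)\leq R_{t-1}+\tau\leq R_t$. Along a path realizing $D_0(v)$, the function $f$ does not increase, so the whole path has color $0$ and ends in $P_t$. If $v$ has color $1$, then $D_1(v)\leq R_{t-1}$. Along a path realizing $D_1(v)$, the function $f$ does not decrease, so this path has color $1$ and also ends in $P_t$. This proves the distance property.

Each component of the graph induced on $V_\ell$ had a single color at every step. It contains a member of $P_\ell$, whose label is that sequence of colors. Since labels are distinct, these components are exactly the classes of vertices with the same color sequence. They are therefore known, and there are at most $m/2$ of them. Adding the at most $m/4$ deleted vertices as singletons gives the required partition. The round uses at most $3\ell+2\ell R_\ell=O(\ell^3)$ queries. $\Box$

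\begin{theor}\label{sym}
Consider the matrices $A\in\Z_n$ that have a symmetric zero pattern or satisfy $A^T\in\Z_n$. On this class, H-matrices are recognized deterministically with $O(\log^4n)$ products of $A$ and $A^T$ with $0/1$ vectors. If the pattern is known to be symmetric, products with $A$ suffice.
\end{theor}
{\em Proof.} Join distinct $i$ and $j$ when $a_{ij}\neq0$ or $a_{ji}\neq0$. All off-diagonal entries are nonpositive, so $i\notin S$ has a neighbor in $S$ exactly when $(A\one_S)_i<0$ or $(A^T\one_S)_i<0$. For a symmetric pattern these two conditions coincide. Lemma \ref{comp} thus finds the components of this graph, and the product $A\one$ gives $T(A)$.

A component contained in $T(A)$ is closed. Conversely, let $M$ be closed. Then $M\subseteq T(A)$, and $a_{ij}=0$ for $i\in M$, $j\notin M$. We claim that $a_{ji}=0$ as well. This is immediate for a symmetric pattern. If $A^T\in\Z_n$, then
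$$0\leq\one^TA\one_M=\sum_{j\notin M}\sum_{i\in M}a_{ji},$$
and every term is nonpositive, so all terms vanish. Hence $M$ is a union of components. By Theorem \ref{known}, $A$ is an H-matrix exactly when no component is contained in $T(A)$. $\Box$

\end{document}
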